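\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\textnormal{d}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\BCH}{\operatorname{BCH}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\UT}{\mathrm{UT}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mbg}{\mathbf g}
\newcommand{\mbt}{\mathbf t}
\newcommand{\mbw}{\mathbf w}
\newcommand{\mbx}{\mathbf x}
\newcommand{\mbz}{\mathbf z}
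\newcommand{\mbH}{\mathbf H}
\newcommand{\mbxi}{\boldsymbol\xi}
\newcommand{\mbk}{\boldsymbol\kappa}

\title[Bi-invariant Geodesic Regression]{Bi-invariant Geodesic Regression:\\ Universality, Hardness, and a Radius of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bi-invariant geodesic regression fits a geodesic to data in a Lie group without using a metric. Hanik and von Tycowicz proved that, for sufficiently concentrated data, its estimator exists, is locally unique, and is the limit of a linearly convergent iteration. We study how much concentration is needed and what happens without it. Let $\sigma$ be the standard deviation of the sampling times. On every Lie group, we obtain the three conclusions for data within a small multiple of $\sigma$ of the identity, uniformly in the sample size. For suitable times with arbitrarily small $\sigma$, all three fail in a universal way at radius $4\sigma$, if the matrix size and the sample size may grow. Up to a Euclidean factor, every real algebraic set is the set of estimators of some data in a triangular matrix group. Euler's method for any polynomial vector field, on any compact set, occurs as a restriction of the iteration in a general linear group. Finally, deciding whether rational triangular data have an estimator is hard for the existential theory of the reals.
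\end{abstract}

\maketitle

\section{Introduction}

Rotations, rigid motions, and linear deformations are routinely recorded together with a scalar covariate such as time or the stage of a disease. Geodesic regression~\cite{Fletcher} is the basic model for a trend in such data. On many Lie groups, however, no Riemannian metric is invariant under both left and right translations, so a least-squares fit depends on the reference frame.

Schade, von Tycowicz, and Hanik~\cite{Schade} removed this dependence. They replaced the adjoint differentials in the least-squares equations by weighted inverse differentials, and they solved the new equations with a fixed point iteration. Hanik and von Tycowicz~\cite{HvT} then showed that, for data in a small ball, the estimator exists, is locally unique, and is approached linearly by the iterates. Their radius depends on the standard deviation $\sigma$ of the $N$ sampling times. It is at most $6N\sigma^4/C'$, where $C'$ is a constant from their remainder estimate (see Remark~\ref{rem:compare}).

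The theory of the bi-invariant mean~\cite{PennecArsigny} gives reason to hope for much more. The mean exists and is unique for all data in a simply connected nilpotent group~\cite{BuserKarcher,Clausel}. Huang and Lawson proved the same for the group $\UT_n$ of upper triangular matrices with positive diagonal; see the account in~\cite[Section~1]{HKM}. It is thus natural to ask how far the radius in~\cite{HvT} can be enlarged, and whether some weaker structure survives beyond it, for instance an efficient test for existence or the convergence of bounded sequences of iterates.

We answer these questions with universality theorems. They apply to every symmetric choice of sampling times with at least two distinct values above $1/2$, provided the times are repeated often enough and $n$ is large enough. First, for every real algebraic set $S$ there are data in $\UT_n$ whose set of estimators is affinely isomorphic to $S\times\R^L$ for some $L$ (Theorem~\ref{thm:sets}). As a consequence, deciding the existence of an estimator is $\exists\R$-hard, and hence NP-hard, for rational data observed at the times $0,\frac13,\frac23,1$ (Corollary~\ref{cor:hard}). Second, for every polynomial vector field there are data in $\GL_n(\R)$ for which the iteration, restricted to an affine subspace, is exactly Euler's method for that field on a prescribed compact set (Theorem~\ref{thm:dynamics}). For suitable times with arbitrarily small $\sigma$, the data in both theorems lie within $4\sigma$ of the identity. We also prove that the conclusions of~\cite{HvT} hold on every Lie group up to a radius proportional to $\sigma$ and independent of $N$ (Theorem~\ref{thm:radius}). Hence $\sigma$ is the best order that a theorem for general Lie groups can achieve.

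Universality of solution sets goes back to Mn\"ev~\cite{Mnev}. Datta~\cite{Datta} proved it for the multi-affine equations of Nash equilibria, and Tao~\cite{Tao} studied the embedding of arbitrary flows into a fixed class of dynamical systems. In geometric statistics, Mixon, Needham, and Willey~\cite{MNW} showed that Fr\'echet means in $\R^d/\pm$ are NP-hard to compute. Our hardness result holds in a group where geodesics and means are globally unique. It comes from the inverse differentials in the definition of the estimator. At one particular slope, the restoring force that they produce vanishes, so arbitrarily small residuals determine the outcome.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:realization} locates the critical slope and constructs residuals that generate a prescribed polynomial. Section~\ref{sec:universality} contains the universality and hardness results. In Section~\ref{sec:radius}, we prove the matching positive result.

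\section{Background and Problem Setting}\label{sec:background}

\subsection{The Estimator and the Algorithm}

Let $G$ be a Lie group with Lie algebra $\mathfrak g$. The geodesics of its canonical Cartan--Schouten connection are the curves $t\mapsto g\exp(tX)$. Left and right translations map geodesics to geodesics. An open set $U\subseteq G$ is \emph{normal convex} if any two of its points are joined by exactly one geodesic segment inside $U$.

Consider data $(f_i,t_i)\in U\times[0,1]$, $i=1,\dots,N$. For $\mbg=(g_0,g_1)\in U^2$, let $\gamma(t)=g_0\exp(tX)$ be the segment from $g_0$ to $g_1$, and let
\[
r_i:=\log\bigl(\gamma(t_i)^{-1}f_i\bigr)
\]
be the residuals. By the formula for the differential of $\exp$~\cite[Section~1.5]{DK}, the left-trivialized derivatives of $\gamma(t)$ with respect to $g_0$ and $g_1$ are $1-\beta(t,\ad_X)$ and $\beta(t,\ad_X)$, where
\[
\beta(t,\zeta):=\frac{1-e^{-t\zeta}}{1-e^{-\zeta}}.
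\]
The weighted inverse differentials of~\cite{Schade,HvT} are therefore obtained by inserting $\zeta=\ad_X$ into
\begin{equation}\label{eq:weights}
\mbw(t,\zeta)=\begin{pmatrix}w_0(t,\zeta)\\ w_1(t,\zeta)\end{pmatrix}
:=\begin{pmatrix}(1-t)^2/(1-\beta(t,\zeta))\\ t^2/\beta(t,\zeta)\end{pmatrix}.
\end{equation}
Removable singularities are filled in, so $\mbw(t,0)=(1-t,t)^T$, $\mbw(0,\zeta)=(1,0)^T$, and $\mbw(1,\zeta)=(0,1)^T$. For $t\in[0,1]$, the function $\mbw(t,\cdot)$ is holomorphic on the strip $|\operatorname{Im}\zeta|<2\pi$. The series in~\cite{HvT} are its Taylor expansions at $0$. Set
\begin{equation}\label{eq:z}
\mbz(\mbg)=\begin{pmatrix}z_0\\ z_1\end{pmatrix}:=\sum_{i=1}^N\mbw(t_i,\ad_X)\,r_i\in\mathfrak g^2 .
\end{equation}

\begin{definition}[\cite{Schade}]
A \emph{bi-invariant estimator} is a pair $\mbg\in U^2$ with $\mbz(\mbg)=0$. The \emph{iteration} with stepsize $\lambda>0$ is $\mbg^{(\nu+1)}=\Psi_\lambda(\mbg^{(\nu)})$, where
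\[
\Psi_\lambda(\mbg):=\bigl(g_0\exp(\lambda z_0),\,g_1\exp(\lambda z_1)\bigr).
\]
\end{definition}

\subsection{Two Normal Convex Neighborhoods}

For matrices, $\|\cdot\|$ is the spectral norm, $\log$ is the principal logarithm, and $E_{uv}$ are the matrix units. The exponential map of $\UT_n$ is a diffeomorphism, so in this group we take $U=\UT_n$. In $\GL_n(\R)$ we use the cone of accretive matrices,
\[
\Acc_n:=\{A\in\R^{n\times n}: A+A^T\text{ is positive definite}\}.
\]
The integral in the next proof is the weighted geometric mean of accretive matrices~\cite{Drury,RMF}.

\begin{lemma}
The set $\Acc_n$ is normal convex, and the segment from $A$ to $B$ is $A\exp(t\log(A^{-1}B))$.
\end{lemma}
\begin{proof}
The set $\Acc_n$ is an open convex cone of invertible matrices and is closed under inversion. Since $B+sA$ is invertible for $s\ge0$, the matrix $A^{-1}B$ has no eigenvalue in $(-\infty,0]$. For $0<t<1$, the integral formula for principal powers gives
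\[
A(A^{-1}B)^t=\frac{\sin\pi t}{\pi}\int_0^\infty s^{t-1}(A^{-1}+sB^{-1})^{-1}\,\dd s\in\Acc_n .
\]
Conversely, let $A\exp(tX)$, $t\in[0,1]$, be a segment in $\Acc_n$ that ends at $B$. Then $\exp(tX)$ never has a negative eigenvalue. Thus the spectrum of $X$ lies in $|\operatorname{Im}\zeta|<\pi$, and $X=\log(A^{-1}B)$.
\end{proof}

In both neighborhoods, \eqref{eq:z} is therefore evaluated with principal logarithms, and the spectrum of $\ad_X$ lies in the strip where $\mbw$ is holomorphic.

\subsection{Designs}

We call $\mbt=(t_1,\dots,t_N)$ the \emph{design} and always assume that its entries are not all equal. Put
\[
\bar t:=\frac1N\sum_it_i,\qquad \sigma^2:=\frac1N\sum_i(t_i-\bar t)^2,\qquad
\mbH:=\sum_i\begin{pmatrix}1-t_i\\ t_i\end{pmatrix}\begin{pmatrix}1-t_i& t_i\end{pmatrix}.
\]
The eigenvalues $\mu_{\min}\le\mu_{\max}$ of $\mbH$ satisfy
\begin{equation}\label{eq:mu}
\mu_{\min}\mu_{\max}=N^2\sigma^2\qquad\text{and}\qquad N/2\le\mu_{\max}\le N .
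\end{equation}
The \emph{$m$-fold replicate} of $\mbt$ repeats every entry $m$ times; it has the same $\sigma$.

\begin{definition}
A design is \emph{admissible} if, as a multiset, it is invariant under $t\mapsto1-t$ and contains at least two distinct values greater than $1/2$.
\end{definition}

Equispaced grids from $0$ to $1$ with at least four points are admissible. This includes the five-point grid of the osteoarthritis study in~\cite{Schade}.

\section{Resonance and Realization of Polynomials}\label{sec:realization}

\subsection{The Resonant Slope}

Suppose that the data lie on a geodesic with slope $X$. As we will see, a displacement of the endpoints along an eigenvector of $\ad_X$ with eigenvalue $\zeta$ meets a restoring force given by the $2\times2$ matrix
\[
J(\zeta):=\sum_{i=1}^N\mbw(t_i,\zeta)\begin{pmatrix}1-\beta(t_i,\zeta)&\beta(t_i,\zeta)\end{pmatrix}.
\]
We have $J(0)=\mbH$. For $\zeta\neq0$, however, $J(\zeta)$ need not be a Gram matrix, and it can be singular.

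\begin{lemma}\label{lem:resonance}
For every admissible design there is a number $a>0$, called its \emph{resonance}, with the following properties.
\begin{enumerate}
\item[(i)] For real $\zeta$, the matrix $J(\zeta)$ is singular if and only if $\zeta=\pm a$.
\item[(ii)] The kernel of $J(a)$ is spanned by $\mbk=(\kappa_0,\kappa_1)^T:=(-e^{a/2},1)^T$, and $\mbk$ is not in the range of $J(a)$.
\item[(iii)] There is a sampling time $\tau>1/2$ such that $\mbw(\tau,a)$ and $\mbw(1-\tau,a)$ are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<t<1$, we have
\begin{equation}\label{eq:chi}
\frac{\beta(t,\zeta)}{1-\beta(t,\zeta)}=e^{\zeta/2}\chi_\zeta(t),\qquad
\chi_\zeta(t):=\frac{\sinh(t\zeta/2)}{\sinh((1-t)\zeta/2)} .
\end{equation}
Since $\chi_\zeta(1-t)=1/\chi_\zeta(t)$, the symmetry of the design gives
\[
J(\zeta)=\begin{pmatrix}c&e^{\zeta/2}b(\zeta)\\ e^{-\zeta/2}b(\zeta)&c\end{pmatrix},
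\]
where
\[
c:=\sum_it_i^2,\qquad
b(\zeta):=\frac12\sum_{0<t_i<1}\Bigl((1-t_i)^2\chi_\zeta(t_i)+\frac{t_i^2}{\chi_\zeta(t_i)}\Bigr).
\]
The function $b$ is positive and even, and $c-b(0)=\frac12\sum_i(2t_i-1)^2>0$.

Fix $t\in(1/2,1)$; the design contains such a time. Because $x\coth x$ is increasing for $x>0$, the quotient $\chi_\zeta(t)$ increases strictly from $t/(1-t)$ to $\infty$ as $\zeta$ runs through $[0,\infty)$. On this range, $\chi\mapsto(1-t)^2\chi+t^2/\chi$ is strictly increasing. The summands of $b$ for $t$ and $1-t$ agree, and the one for $t=1/2$ is constant. Hence $b$ increases strictly to $\infty$ on $[0,\infty)$, and $b(a)=c$ for exactly one $a>0$. This proves (i). The range of $J(a)$ is spanned by $(1,e^{-a/2})^T$, and (ii) follows.

If $1$ is a sampling time, (iii) holds with $\tau=1$. Otherwise, define for $\zeta>0$
\[
F_\zeta(t):=2\log t-\log\sinh(t\zeta/2),\qquad \psi_\zeta(s):=F_\zeta(\tfrac12+s)-F_\zeta(\tfrac12-s).
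\]
By \eqref{eq:weights} and \eqref{eq:chi},
\begin{equation}\label{eq:ratio}
e^{\zeta/2}\,\frac{w_1(t,\zeta)}{w_0(t,\zeta)}=\frac{t^2}{(1-t)^2\chi_\zeta(t)}=e^{\psi_\zeta(t-1/2)} .
\end{equation}
As $\psi_a$ is odd, it suffices to find a sampling time $\tau>1/2$ with $\psi_a(\tau-1/2)\ne0$. With $x=t\zeta/2$,
\[
F_\zeta'''(t)=\frac{2}{t^3}\Bigl(2-\frac{x^3\cosh x}{\sinh^3x}\Bigr)>0
\]
by Lazarevi\'c's inequality $(\sinh x/x)^3>\cosh x$ for $x>0$; see~\cite{Mitrinovic}. Therefore $\psi_a''>0$ on $(0,1/2)$. Since $\psi_a(0)=0$, the function $\psi_a$ has at most one zero in $(0,1/2)$. One of the two distinct times above $1/2$ thus serves as $\tau$.
\end{proof}

The resonance stays bounded when the times cluster. This will allow us to place the data close to the identity.

\begin{lemma}\label{lem:narrow}
For all sufficiently small $s>0$, the design with the four times $\frac12\pm s$ and $\frac12\pm(s+s^2)$ has resonance $a<7.8$.
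\end{lemma}
\begin{proof}
For this design, \eqref{eq:ratio} yields
\[
c-b(\zeta)=\sum_{t_i>1/2}(1-t_i)^2\bigl(\chi_\zeta(t_i)-1\bigr)\bigl(e^{\psi_\zeta(t_i-1/2)}-1\bigr).
\]
The derivative $\psi_\zeta'(0)=8-\zeta\coth(\zeta/4)$ is negative at $\zeta=7.8$, because $\coth 1.95>1.04$. For small $s$, both summands are then negative, so $b(7.8)>c$.
\end{proof}

\subsection{Residuals that Generate a Monomial}

Let $n=2d$, and partition $\{1,\dots,n\}$ into pairs $u_j<v_j$, $j=1,\dots,d$. Put
\[
E_j:=E_{u_jv_j},\qquad V:=\operatorname{span}(E_1,\dots,E_d).
\]
The product of any two elements of $V$ is zero. We identify $x\in\R^d$ with $\sum_jx_jE_j\in V$.

The next lemma encodes a monomial as a path in a directed graph, as is customary in algebraic complexity~\cite{Valiant}. Unwanted terms are removed by the sign average familiar from polarization identities.

\begin{lemma}\label{lem:monomial}
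Let $k\ge0$, and let $l,j_1,\dots,j_k\in\{1,\dots,d\}$ be distinct. If $k=0$, set $A_0:=E_l$. Otherwise, set
\[
A_0:=E_{u_lu_{j_1}},\qquad A_\alpha:=E_{v_{j_\alpha}u_{j_{\alpha+1}}}\quad(0<\alpha<k),\qquad A_k:=E_{v_{j_k}v_l}.
\]
Fix $\eta_0,\dots,\eta_k\in\R$. For each of the $2^k$ vectors $s\in\{\pm1\}^{k+1}$ with $\prod_\alpha s_\alpha=1$, let $Y_s:=\sum_\alpha s_\alpha\eta_\alpha A_\alpha$. Then, for every $x\in V$, the matrices $(I-x)(I+Y_s)$ are unipotent, and
\[
2^{-k}\sum_s\log\bigl((I-x)(I+Y_s)\bigr)=-x+\frac{(k!)^2}{(2k+1)!}\,\eta_0\cdots\eta_k\,x_{j_1}\cdots x_{j_k}\,E_l .
\]
\end{lemma}
\begin{proof}
Draw an arrow $u\to v$ for each matrix unit $E_{uv}$ in the list $E_1,\dots,E_d,A_0,\dots,A_k$. The resulting graph consists of the long path
\[
u_l\to u_{j_1}\to v_{j_1}\to\dots\to u_{j_k}\to v_{j_k}\to v_l,
\]
the arrow $E_l$ parallel to it, and isolated arrows. It has no directed cycle. Hence $Z:=Y_s-x-xY_s$ is nilpotent, and $\log(I+Z)$ is a finite linear combination of words in $x$ and $Y_s$. Each word expands into a sum over directed paths, and a path uses each arrow at most once.

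The average of $\prod_{\alpha\in M}s_\alpha$ vanishes unless $M$ is empty or equal to $\{0,\dots,k\}$. The paths that use no $A_\alpha$ contribute $\log(I-x)=-x$. The only path that uses all $A_\alpha$ is the long one, which belongs to the word $Y_s(xY_s)^k$.

It remains to find the coefficient of this word in $\sum_{p\ge1}(-1)^{p-1}Z^p/p$. Each of its $k$ blocks $xY_s$ comes from one factor $-xY_s$ or from two factors $-x$ and $Y_s$. If $i$ blocks are of the second kind, then $p=k+1+i$. The coefficient is therefore
\[
(-1)^k\sum_{i=0}^k\binom ki\frac{(-1)^{k+i}}{k+1+i}=\int_0^1\theta^k(1-\theta)^k\,\dd\theta=\frac{(k!)^2}{(2k+1)!}.\qedhere
\]
\end{proof}

\subsection{Realization of Polynomial Maps}

Fix an admissible design $\mbt$, and let $J$, $a$, $\mbk$, and $\tau$ be as in Lemma~\ref{lem:resonance}. Choose a real matrix $\Delta=\diag(h_1,\dots,h_n)$ with
\begin{equation}\label{eq:pairs}
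h_{u_j}-h_{v_j}=a,\qquad j=1,\dots,d,
\end{equation}
and let $D(t):=\exp((t-\frac12)\Delta)$. For $\mbxi=(\xi_0,\xi_1)\in V^2$ and $q\in\R^d\cong V$, define
\[
\mbg(\mbxi):=\bigl(D(0)(I+\xi_0),\,D(1)(I+\xi_1)\bigr),\qquad \Gamma(q):=\mbg(\kappa_0q,\kappa_1q).
\]
The map $\Gamma$ is affine and injective. We write $\mbxi^{j}\in\R^2$ for the pair of $E_j$-coordinates of $\mbxi$.

Call a polynomial map $P:\R^d\to\R^d$ \emph{reduced} if every monomial of $P_l$ is square-free and does not contain $q_l$, for all $l$.

\begin{proposition}\label{prop:realization}
Let $P$ be reduced. There is an $m\ge1$ such that, for every $\varepsilon>0$, the $m$-fold replicate of $\mbt$ carries data $f_i=D(t_i)(I+Y_i)$ with the following properties.
\begin{enumerate}
\item[(i)] $Y_i\to0$ as $\varepsilon\to0$.
\item[(ii)] For all $\mbxi\in V^2$, we have $\mbz:=\mbz(\mbg(\mbxi))\in V^2$.
\item[(iii)] If $\mbxi^j=q_j\mbk$ for all $j$ such that $q_j$ occurs in $P_l$, then
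\[
\mbz^l=-mJ(a)\mbxi^l+\varepsilon P_l(q)\mbk .
\]
\item[(iv)] $\Psi_\lambda(\Gamma(q))=\Gamma(q+\lambda\varepsilon P(q))$ for all $q\in\R^d$ and $\lambda>0$.
\end{enumerate}
Here \eqref{eq:z} is evaluated with principal logarithms.
\end{proposition}
\begin{proof}
We first compute the geodesic with endpoints $\mbg(\mbxi)$. By \eqref{eq:pairs}, $\ad_\Delta$ acts on $V$ as multiplication by $a$. For $p,p'\in V$, the curve
\[
(I+p)D(t)(I+p')=D(t)\bigl(I+e^{-(t-1/2)a}p+p'\bigr)
\]
is a geodesic, because it is a two-sided translate of $D$. Its slope is $X=(I-p')\Delta(I+p')=\Delta+ap'$. This matrix has real spectrum, so it is a principal logarithm, and $\ad_X$ also acts on $V$ as multiplication by $a$. Matching the endpoints gives
\begin{equation}\label{eq:geodesic}
\gamma(t)=D(t)(I+\xi(t)),\qquad \xi(t):=(1-\beta(t,a))\xi_0+\beta(t,a)\xi_1 .
\end{equation}
The residual of $f_i=D(t_i)(I+Y_i)$ is thus $r_i=\log((I-\xi(t_i))(I+Y_i))$. It equals $-\xi(t_i)$ if $Y_i=0$. When $\mbxi^j=q_j\mbk$, the $j$-th coordinate of $\xi(t)$ is $\theta(t)q_j$, where
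\[
\theta(t):=(1-\beta(t,a))\kappa_0+\beta(t,a)\kappa_1 .
\]
By \eqref{eq:chi}, $\theta$ vanishes only at $t=1/2$.

We now choose the data. By Lemma~\ref{lem:resonance}(iii), there are numbers $\omega_\tau$ and $\omega_{1-\tau}$ with
\[
\mbk=\omega_\tau\mbw(\tau,a)+\omega_{1-\tau}\mbw(1-\tau,a).
\]
For every $l$, every term $C q_{j_1}\cdots q_{j_k}$ of $P_l$ with $j_1<\dots<j_k$, and both $t\in\{\tau,1-\tau\}$, we reserve a separate group of $2^k$ observations at time $t$. This is possible once $m$ is at least the sum of the numbers $2^k$ over all terms. To this group we assign the matrices $Y_s$ of Lemma~\ref{lem:monomial}, where
\begin{equation}\label{eq:eta}
2^k\frac{(k!)^2}{(2k+1)!}\,\eta_0\cdots\eta_k\,\theta(t)^k=\varepsilon\,\omega_t\,C .
\end{equation}
All other observations receive $Y_i=0$. Taking the $\eta_\alpha$ of equal modulus gives (i).

The residuals of a group are multiplied by the same operator $\mbw(t,\ad_X)$, and their sum lies in $V$ by Lemma~\ref{lem:monomial}. On $V$, this operator is multiplication by $\mbw(t,a)$. This proves (ii). The terms $-\xi(t_i)$ of all observations add up to $-mJ(a)\mbxi^l$ in the $l$-th coordinate. Under the assumption of (iii), equation \eqref{eq:eta} shows that the two groups of a term $Cq_{j_1}\cdots q_{j_k}$ of $P_l$ add $\varepsilon Cq_{j_1}\cdots q_{j_k}\mbk$ to this coordinate. This proves (iii). Finally, $(I+\xi_j)\exp(\lambda z_j)=I+\xi_j+\lambda z_j$ for $j=0,1$, so (iv) follows from (iii) and $J(a)\mbk=0$.
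\end{proof}

\subsection{Triangular Structure}

To determine all estimators in $\UT_n$, we proceed entry by entry, as has been done for means of triangular matrices~\cite{HKM}. By the \emph{block} $[u,v]$ of a matrix we mean its principal submatrix with indices $u,\dots,v$. We write $\mbg_{uv},\mbz_{uv}\in\R^2$ for the pairs of $(u,v)$-entries.

\begin{lemma}\label{lem:triangular}
Consider data in $\UT_n$ on any design, and let $\mbg\in\UT_n^2$.
\begin{enumerate}
\item[(i)] The vector $\mbz_{uv}$ depends only on the blocks $[u,v]$ of $\mbg$ and of the data. Moreover, $\mbz_{uu}=0$ if and only if $t\mapsto\log\gamma(t)_{uu}$ is the least-squares line of the points $(t_i,\log(f_i)_{uu})$.
\item[(ii)] For $u<v$, we have $\mbz_{uv}=-K_{uv}\mbg_{uv}+(\text{terms independent of }\mbg_{uv})$. The $2\times 2$ matrix $K_{uv}$ depends only on the design and on the diagonals of $\mbg$ and of the data.
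\item[(iii)] Let $J$ belong to the design of the data. Suppose that $f_i$ has diagonal $D(t_i)$, that $g_j$ has diagonal $D(j)$, and that $h_u\ne h_v$. Then $K_{uv}$ is invertible if and only if $J(h_u-h_v)$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
Passing to a block is an algebra homomorphism on upper triangular matrices. It therefore commutes with all operations in \eqref{eq:z}. For a block of size one, $\mbz=0$ is the system of normal equations. This proves (i), and it allows us to assume $(u,v)=(1,n)$ from now on.

Let $E:=E_{1n}$. Then $E^2=0$, and $AE=A_{11}E$ and $EA=A_{nn}E$ for upper triangular $A$. Suppose that we add multiples of $E$ to the arguments of a noncommutative polynomial. Its value then changes by a multiple of $E$ that is linear in these increments, with coefficients depending only on the diagonals. By polynomial approximation near the spectra, which are real and do not change, the same holds for inversion, $\exp$, $\log$, and $(X,r)\mapsto\mbw(t,\ad_X)r$. This proves (ii).

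For (iii), put $\zeta:=h_1-h_n$ and replace $g_j$ by $g_j(I+\xi_jE)$ with $\xi_j\in\R$. This adds $(g_j)_{11}\xi_j$ to the corner entry. As in \eqref{eq:geodesic}, the new geodesic is a two-sided translate of $\gamma$. It equals $\gamma(t)(I+\xi(t)E)$ with $\xi(t)=(1-\beta(t,\zeta))\xi_0+\beta(t,\zeta)\xi_1$, and its slope differs from $X$ by a multiple of $E$. The residuals are strictly upper triangular, and $E$ commutes with all such matrices. Hence $r_i$ changes by $-\xi(t_i)E$, while the action of $\ad_X$ on strictly upper triangular matrices is unchanged. Since $\ad_XE=\zeta E$, the vector $\mbz_{1n}$ changes by $-J(\zeta)(\xi_0,\xi_1)^T$.
\end{proof}

\section{Universality and Hardness}\label{sec:universality}

\subsection{The Set of Estimators}

In a triangular group, each resonant pair of indices provides one free variable and one equation. We use some pairs for the variables of a polynomial system and others for its equations.

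\begin{theorem}[Universality of the estimator]\label{thm:sets}
Let $\mbt$ be an admissible design with resonance $a$, let $\delta>0$, and let $S$ be a real algebraic set, possibly empty. Then there are $n,L\ge1$ and data in $\UT_n$ on a replicate of $\mbt$ such that
\begin{equation}\label{eq:size}
\|\log f_i\|\le\frac a2\Bigl|t_i-\frac12\Bigr|+\delta\qquad\text{for all }i,
\end{equation}
and such that the set of all bi-invariant estimators in $\UT_n^2$ is the image of $S\times\R^L$ under an injective affine map.
\end{theorem}
\begin{proof}
In the equations of $S$, replace repeated factors by copies of the variables, and add linear equations that identify the copies. This changes $S$ by an injective linear map. We may thus assume that $S\subseteq\R^{d_0}$ is the zero set of polynomials $p_1,\dots,p_L$ with square-free monomials, where $L\ge1$. Let $d:=d_0+L$. The map
\[
P(q):=\bigl(0,\dots,0,\,p_1(q_1,\dots,q_{d_0}),\dots,p_L(q_1,\dots,q_{d_0})\bigr)
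\]
is reduced. Label $1,\dots,n=2d$ in the order
\[
u_{d_0+1},\dots,u_d,\quad u_1,v_1,u_2,v_2,\dots,u_{d_0},v_{d_0},\quad v_{d_0+1},\dots,v_d .
\]
All matrices $A_\alpha$ used in Proposition~\ref{prop:realization} are then strictly upper triangular, so its data lie in $\UT_n$.

Take $h_{u_j}=a/2+\delta_j$ and $h_{v_j}=-a/2+\delta_j$ with small distinct numbers $\delta_j$. Then \eqref{eq:pairs} holds, and
\begin{equation}\label{eq:generic}
h_u-h_v\notin\{0,a,-a\}\quad\text{whenever $u<v$ is not one of the pairs }(u_j,v_j).
\end{equation}
For sufficiently small $\delta_j$ and $\varepsilon$, we also have \eqref{eq:size}. We claim that the set of estimators is $\Gamma(S\times\R^L)$. By Proposition~\ref{prop:realization}(ii) and (iii), every point of this set is an estimator.

Conversely, let $\mbg\in\UT_n^2$ be an estimator. By Lemma~\ref{lem:triangular}(i), the diagonal of $g_j$ is $D(j)$. Let $\tilde\mbg$ arise from $\mbg$ by setting all off-diagonal entries outside the positions $(u_j,v_j)$ to zero. Then $\tilde\mbg=\mbg(\mbxi)$ for some $\mbxi\in V^2$. Suppose that $\mbg\ne\tilde\mbg$, and choose a position $(u,v)$ where they differ, with $v-u$ minimal. The two pairs agree in the rest of the block $[u,v]$, and $\mbz(\tilde\mbg)_{uv}=0$ by Proposition~\ref{prop:realization}(ii). Lemma~\ref{lem:triangular} gives
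\[
0=\mbz(\mbg)_{uv}=-K_{uv}\mbg_{uv}.
\]
But $K_{uv}$ is invertible by \eqref{eq:generic} and Lemmas~\ref{lem:resonance}(i) and~\ref{lem:triangular}(iii). This contradicts $\mbg_{uv}\neq0$. Hence $\mbg=\mbg(\mbxi)$.

For $j\le d_0$, Proposition~\ref{prop:realization}(iii) now gives $J(a)\mbxi^j=0$, so $\mbxi^j=q_j\mbk$ for some $q_j\in\R$. For $l>d_0$, it then gives
\[
mJ(a)\mbxi^l=\varepsilon\,p_{l-d_0}(q_1,\dots,q_{d_0})\,\mbk .
\]
Since $\mbk$ is not in the range of $J(a)$, both sides vanish. Thus $(q_1,\dots,q_{d_0})\in S$, and $\mbxi^l$ is a multiple of $\mbk$. This means that $\mbg\in\Gamma(S\times\R^L)$.
\end{proof}

In particular, the set of estimators can have any finite number of connected components, and it can have the homotopy type of any real algebraic set.

\subsection{Deciding Existence}

Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP. Deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\R$-complete~\cite{SS}. For a well-chosen design, our construction needs only rational numbers and gives a reduction from this problem.

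\begin{corollary}\label{cor:hard}
The following problem is $\exists\R$-hard. Given $n$, $N$, matrices $f_1,\dots,f_N\in\UT_n$ with rational entries, and times $t_1,\dots,t_N\in\{0,\frac13,\frac23,1\}$, decide whether a bi-invariant estimator exists in $\UT_n^2$.
\end{corollary}
\begin{proof}
Let $\mbt$ contain the times $0,\frac13,\frac23,1$ with multiplicities $7,65,65,7$. For $a=6\log5$, we have $\chi_a(\frac23)=2\cosh(a/6)=\frac{26}5$. Therefore
\[
b(a)=65\Bigl(\frac19\cdot\frac{26}{5}+\frac49\cdot\frac5{26}\Bigr)=\frac{388}{9}=7+65\cdot\frac59=c,
\]
and $a$ is the resonance. We take $\tau=1$. Then $\omega_0=\theta(0)=-125$ and $\omega_1=\theta(1)=1$.

Given a quadratic system, carry out the proof of Theorem~\ref{thm:sets} with two changes, which affect only \eqref{eq:size}. First, let $e^{\Delta/6}$ have the entry $5(5j+1)$ at $u_j$ and the entry $5j+1$ at $v_j$. The numbers $5j+1$ are distinct and coprime to $5$, so \eqref{eq:pairs} and \eqref{eq:generic} hold. The matrices $D(t_i)$ are the powers of $e^{\Delta/6}$ with exponents $\pm1$ and $\pm3$, so they are rational. Second, solve \eqref{eq:eta} with $\varepsilon=\eta_1=\dots=\eta_k=1$, which makes $\eta_0$ rational. Since $k\le2$, the numbers $n$ and $m$ and the bit lengths of all entries are polynomial in the size of the system. The data can be written down in polynomial time, and they have an estimator if and only if the system has a real solution.
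\end{proof}

\subsection{The Iteration}

In the general linear group, the pairs of indices need not be nested. The variables can then act on each other cyclically, and every polynomial vector field becomes available.

\begin{theorem}[Universality of the iteration]\label{thm:dynamics}
Let $\mbt$ be an admissible design with resonance $a$, and let $\delta>0$. Let $P:\R^d\to\R^d$ be any polynomial map and $K\subset\R^d$ a compact set. Then there are an integer $n$ and an injective affine map $\widetilde\Gamma:\R^d\to(\R^{n\times n})^2$ with $\widetilde\Gamma(K)\subset\Acc_n^2$ such that the following holds. For every sufficiently small $\varepsilon>0$, there are data in $\Acc_n$ on a replicate of $\mbt$ that satisfy \eqref{eq:size} and
\[
\Psi_\lambda\bigl(\widetilde\Gamma(q)\bigr)=\widetilde\Gamma\bigl(q+\lambda\varepsilon P(q)\bigr)\qquad\text{for all }q\in K\text{ and }\lambda>0 .
\]
\end{theorem}
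\begin{proof}
Let $P$ have degree at most $k$. Introduce $k+1$ copies of each variable, and let $\iota:\R^d\to\R^{d(k+1)}$ be the diagonal embedding. For each copy of $q_l$, rewrite every monomial of $P_l$ as a product of distinct variables other than this copy. We obtain a reduced map $\widetilde P$ with $\widetilde P\circ\iota=\iota\circ P$.

Let $n:=2d(k+1)$, $h_{u_j}:=a/2$, and $h_{v_j}:=-a/2$. The matrices $D(t)$ are positive diagonal, so they lie in the open set $\Acc_n$. Hence there is an $\eta>0$ such that $\widetilde\Gamma(q):=\Gamma(\eta\,\iota(q))$ maps $K$ into $\Acc_n^2$. Apply Proposition~\ref{prop:realization} to the reduced map $p\mapsto\eta\widetilde P(p/\eta)$. For small $\varepsilon$, part (i) shows that the data lie in $\Acc_n$ and satisfy \eqref{eq:size}. Part (iv) gives the asserted identity.
\end{proof}

The data in this theorem do not depend on $\lambda$. The following failures can therefore not be repaired by shortening the steps. By \eqref{eq:mu} and $N\ge4$, the range $0<\lambda\le1$ contains all stepsizes allowed in~\cite{HvT}.

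\begin{corollary}\label{cor:convergence}
Let $\mbt$ be admissible, $\delta>0$, and $k\ge1$ an integer. For each of the following statements, there are $n$, data in $\Acc_n$ on a replicate of $\mbt$ satisfying \eqref{eq:size}, and an initial guess such that the statement holds for all $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] The iterates stay in a compact subset of $\Acc_n^2$ but do not converge.
\item[(ii)] The iterates stay in $\Acc_n^2$ and converge to an estimator, but the error after $\nu$ steps is of exact order $\nu^{-1/k}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Theorem~\ref{thm:dynamics} with $K=\{|q|\le2\}$ and $\varepsilon\le1/6$, and we start at $q=1$. Let $h:=\lambda\varepsilon\le 1/6$.

For (i), take $P(q)=(1-|q|^2+\mathrm i)q$ on $\C\cong\R^2$. One step maps $s=|q|^2$ to
\[
\phi(s)=s\bigl((1+h-hs)^2+h^2\bigr).
\]
On $[1,2]$ we have $\phi'(s)\ge(1+h-hs)(1+h-3hs)>0$. Moreover, $\phi(1)\ge1$ and $\phi(2)\le2$. The orbit thus stays in the annulus $1\le|q|^2\le2$, where each step has length $h|P(q)|\ge h$.

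For (ii), take $P(q)=-q^{k+1}$ on $\R$. The sequence $q_{\nu+1}=q_\nu(1-hq_\nu^k)$ decreases to $0$, and $q_{\nu+1}^{-k}-q_\nu^{-k}\to kh$. Hence $q_\nu\sim(kh\nu)^{-1/k}$. The limit $\widetilde\Gamma(0)$ is an estimator by Proposition~\ref{prop:realization}(ii) and (iii).
\end{proof}

\begin{remark}[Scope of the examples]
These are worst-case results. The slope is tuned to the resonance, $n$ and $N$ grow with the polynomial, and we do not claim that the subspace in Theorem~\ref{thm:dynamics} attracts nearby initial guesses. The construction needs a nonzero real eigenvalue of $\ad_X$, so it says nothing about compact groups or $\mathrm{SE}(3)$. When the times cluster, the data are close to the identity, but the extrapolated endpoints $D(0)$ and $D(1)$ are not.
\end{remark}

\section{A Radius of Optimal Order}\label{sec:radius}

\subsection{A Uniform Local Result}

It remains to show that the conclusions of~\cite{HvT} persist up to a radius of order $\sigma$. The proof in~\cite{HvT} compares the entire nonlinear remainder with the small eigenvalue $\mu_{\min}$. We instead factor the matrix $\mbH$ out of the nonlinear equations before estimating.

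Let $G$ be any Lie group. Equip $\mathfrak g$ with a norm such that $\|[x,y]\|\le2\|x\|\|y\|$. The spectral norm has this property, and so does every norm after rescaling. On $\mathfrak g^2$ we use $\|\mbx\|:=\|x_0\|+\|x_1\|$, with closed balls $\Ball_\rho$ around $0$, and we apply $\exp$ componentwise.

\begin{theorem}\label{thm:radius}
There are absolute constants $\rho_0,C_0>0$ with the following property. Let $0<\rho\le\rho_0$, and let $U\subseteq G$ be a normal convex set containing $\{\exp x:\|x\|\le C_0\rho\}$. Consider any design with $\sigma>0$ and data $f_i=\exp y_i$ with
\[
\|y_i\|\le\rho^2\sigma,\qquad i=1,\dots,N .
\]
Then there is exactly one $\hat\mbx\in\Ball_\rho$ such that $\exp\hat\mbx$ is a bi-invariant estimator, and the derivative of $\mbz$ at this estimator is invertible. For $0<\lambda\le1/\mu_{\max}$ and $\mbx^{(0)}\in\Ball_{\rho/30}$, the iterates starting at $\exp\mbx^{(0)}$ have the form $\exp\mbx^{(\nu)}$ with $\mbx^{(\nu)}\in\Ball_\rho$ and
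\[
\|\mbx^{(\nu)}-\hat\mbx\|\le16\,\bigl(1-\tfrac12\lambda\mu_{\min}\bigr)^\nu\,\|\mbx^{(0)}-\hat\mbx\| .
\]
\end{theorem}
\begin{proof}
All implied constants are absolute, and we decrease $\rho_0$ as needed. Extend the norm to the complexification of $\mathfrak g$ by
\[
\|x\|:=\inf\Bigl\{\sum_k|c_k|\|x_k\|:\ x=\sum_kc_kx_k,\ c_k\in\C,\ x_k\in\mathfrak g\Bigr\}.
\]
This preserves the bracket inequality. The Baker--Campbell--Hausdorff series in Dynkin's form~\cite[Section~1.7]{DK} then defines a holomorphic map on a ball of absolute radius, with
\begin{equation}\label{eq:bch}
\BCH(x,y)=x+y+\bigO(\|x\|\|y\|).
\end{equation}
Let $s_i:=t_i-\bar t$. For complex $\mbx$ with $\|\mbx\|\le2\rho$, define
\[
X:=\BCH(-x_0,x_1),\qquad \bar x:=\BCH(x_0,\bar tX),\qquad r_i:=\BCH\bigl(-s_iX,\BCH(-\bar x,y_i)\bigr).
\]
For real $\mbx$, the geodesic segments described by these vectors stay in $\{\exp x:\|x\|\le C_0\rho\}$ if $C_0$ is large enough. Thus $X$ and $r_i$ are the slope and the residuals of $\exp\mbx$. By \eqref{eq:bch},
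\begin{equation}\label{eq:residual}
r_i=-\bar x-s_iX+\bigO\bigl(\rho^2(\sigma+|s_i|)\bigr),\qquad
\begin{pmatrix}\bar x\\ X\end{pmatrix}=M^T\mbx+\bigO(\rho^2),
\end{equation}
where
\[
M:=\begin{pmatrix}1-\bar t&-1\\ \bar t&1\end{pmatrix}.
\]
Note that $\det M=1$ and $\mbH=NM\Sigma M^T$ with $\Sigma:=\diag(1,\sigma^2)$.

\emph{Factorization.} The function $\mbw$ is holomorphic and bounded for complex $|t|\le3$ and $|\zeta|\le1$, and $\mbw(\bar t+s,0)=M(1,s)^T$. Let $M(\zeta)$ be the matrix with columns $\mbw(\bar t,\zeta)$ and $\partial_t\mbw(\bar t,\zeta)$. Then $M(\zeta)=M+\bigO(|\zeta|)$. Taylor expansion in $s$ gives, for $|s|\le1$ and $\zeta$ in a disc of absolute radius,
\[
\mbw(\bar t+s,\zeta)=M(\zeta)\begin{pmatrix}1+s^2k_0(s,\zeta)\\ s+s^2k_1(s,\zeta)\end{pmatrix},
\]
where $k_0$ and $k_1$ are holomorphic in $\zeta$ and of size $\bigO(|\zeta|)$. Inserting $\ad_X$, whose norm is $\bigO(\rho)$, into the power series yields $\mbz=NM(\ad_X)\Sigma(Q_0,Q_1)^T$ with
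\[
Q_0:=\frac1N\sum_i\bigl(1+s_i^2k_0(s_i,\ad_X)\bigr)r_i,\qquad
Q_1:=\frac1{N\sigma^2}\sum_i\bigl(s_i+s_i^2k_1(s_i,\ad_X)\bigr)r_i .
\]
We have $\sum_is_i=0$, $\sum_is_i^2=N\sigma^2$, and $\sum_i|s_i|\le N\sigma$. Hence \eqref{eq:residual} implies $Q_0=-\bar x+\bigO(\rho^2)$ and $Q_1=-X+\bigO(\rho^2)$. The holomorphic map $\Phi:=-(M^T)^{-1}(Q_0,Q_1)^T$ therefore satisfies
\begin{equation}\label{eq:factor}
\Phi(\mbx)=\mbx+\bigO(\rho^2),\qquad \mbz=-M(\ad_X)M^{-1}\,\mbH\,\Phi(\mbx),
\end{equation}
where $M(\ad_X)M^{-1}=I+\bigO(\rho)$.

\emph{Existence and uniqueness.} Cauchy's estimate gives $\dd\Phi=I+\bigO(\rho)$ on $\Ball_\rho$. Thus $\mbx\mapsto\mbx-\Phi(\mbx)$ is a contraction of the real ball $\Ball_\rho$ into itself. So $\Phi$ has exactly one zero $\hat\mbx$ there, and
\begin{equation}\label{eq:bilip}
\tfrac12\|\mbx-\hat\mbx\|\le\|\Phi(\mbx)\|\le2\|\mbx-\hat\mbx\|\qquad\text{on }\Ball_\rho .
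\end{equation}
By \eqref{eq:factor}, $\hat\mbx$ is the only zero of $\mbz$ in $\Ball_\rho$, and the derivative of $\mbz$ is invertible there.

\emph{Convergence.} Expand $\Phi\in\mathfrak g^2=\R^2\otimes\mathfrak g$ in an orthonormal eigenbasis of $\mbH$, with components $\Phi_+,\Phi_-\in\mathfrak g$. The norm $|\Phi|:=\|\Phi_+\|+\|\Phi_-\|$ agrees with $\|\Phi\|$ up to a factor of $2$. Since $\lambda\mu_{\max}\le1$,
\begin{equation}\label{eq:norm}
|\Phi-\lambda\mbH\Phi|=|\Phi|-\lambda|\mbH\Phi|,\qquad \mu_{\min}|\Phi|\le|\mbH\Phi|\le\lambda^{-1}|\Phi| .
\end{equation}
The set $\Omega:=\{\mbx\in\Ball_\rho:|\Phi(\mbx)|\le\rho/10\}$ contains $\Ball_{\rho/30}$ by \eqref{eq:factor}. Let $\mbx\in\Omega$, abbreviate $\Phi=\Phi(\mbx)$, and let $x_j^+:=\BCH(x_j,\lambda z_j)$ be the next iterate. Equations \eqref{eq:bch} and \eqref{eq:factor} give
\[
\mbx^+-\mbx=-\lambda\mbH\Phi+\bigO(\rho\lambda|\mbH\Phi|).
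\]
Both $\|\mbx\|$ and $\|\mbx^+-\mbx\|$ are at most $\rho/5+\bigO(\rho^2)$, so $\mbx^+\in\Ball_\rho$. The bound on $\dd\Phi$ now yields $\Phi(\mbx^+)=\Phi-\lambda\mbH\Phi+\bigO(\rho\lambda|\mbH\Phi|)$. By \eqref{eq:norm},
\[
|\Phi(\mbx^+)|\le|\Phi|-\tfrac12\lambda|\mbH\Phi|\le\bigl(1-\tfrac12\lambda\mu_{\min}\bigr)|\Phi| .
\]
In particular, $\mbx^+\in\Omega$. Induction and \eqref{eq:bilip} complete the proof.
\end{proof}

\begin{remark}\label{rem:compare}
The radius constructed in~\cite{HvT} is less than $\mu_{\min}/(C'\alpha^*)$, where $\alpha^*=\sqrt{N\mu_{\max}}/\mu_{\min}$. By \eqref{eq:mu}, this is at most $6N\sigma^4/C'$. In Theorem~\ref{thm:radius}, the radius is linear in $\sigma$, and the neighborhoods of uniqueness and convergence do not depend on the design. The equivariance results of~\cite{Schade,HvT} move the theorem, as well as our examples, from the identity to any other point.
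\end{remark}

\subsection{The Transition at Radius of Order $\sigma$}

We finish by placing the positive and the negative results side by side.

\begin{corollary}
There are absolute constants $c_0,\sigma_0>0$ such that the following holds.
\begin{enumerate}
\item[(i)] For every $n$ and every design with $\sigma>0$, data in $\UT_n$ with $\|\log f_i\|\le c_0\sigma$ have exactly one bi-invariant estimator in all of $\UT_n^2$. For such data in $\UT_n$ or $\Acc_n$ and $0<\lambda\le1/\mu_{\max}$, the iteration converges linearly from a neighborhood of $(I,I)$ of absolute size.
\item[(ii)] For every $\sigma\in(0,\sigma_0]$, there is an admissible four-point design with standard deviation $\sigma$ for which the data in Theorems~\ref{thm:sets} and~\ref{thm:dynamics} and in Corollary~\ref{cor:convergence} can be chosen with $\|\log f_i\|\le4\sigma$. In particular, there are four observations in $\UT_2$ that satisfy this bound and have no estimator.
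\end{enumerate}
\end{corollary}
\begin{proof}
We have $\exp x\in\Acc_n$ whenever $\|x\|<\log2$. Theorem~\ref{thm:radius} thus applies to $\UT_n$ and $\Acc_n$ with an absolute $\rho$, and we set $c_0:=\rho^2$. For (i), only global uniqueness remains to be shown. Order the matrix positions $(u,v)$ by $v-u$. By Lemma~\ref{lem:triangular}, the derivative of $\mbz$ at the local estimator is block triangular, and the matrices $-K_{uv}$ are among its diagonal blocks. They are therefore invertible. Any other estimator has the same diagonals, and hence the same matrices $K_{uv}$. By induction on $v-u$, it has the same entries.

For (ii), take the design of Lemma~\ref{lem:narrow}. Its standard deviation depends continuously on $s$ and lies between $s$ and $s+s^2$, so it attains all small positive values. For small $s$ and $\delta:=s/20$, the right-hand side of \eqref{eq:size} is at most $3.9(s+s^2)+s/20\le4s\le4\sigma$. The last assertion is the construction of Theorem~\ref{thm:sets} for the single equation $1=0$, where $d_0=0$, $L=1$, and $m=1$.
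\end{proof}

The radius in the general local theorem can thus be raised to the order $\sigma$ and no further. We have not determined the optimal constant, which lies between $c_0$ and $4$.

\end{document}
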